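# Reusing a permutation in Pegasos: sharp rates and the price of reversal

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Pegasos solver for SVM when its $K$ passes over $m$ examples reuse the same randomness. We assume examples of norm at most one and $\lambda\le1$, and we measure the expected error of the average of the second half of the iterates. If the order of each pass is uniformly distributed, the error is $\tilde O(\min\{K^{2/3},m\}/(\lambda mK))$, however the passes depend on one another. Traversing one random permutation alternately forward and backward attains this bound up to logarithms. Thus reversal, which accelerates shuffled gradient descent on quadratics, is a worst possible way to couple the passes for SVM. If the permutation is always traversed forward, we prove the better bound $O_\epsilon(m^{\epsilon}/(\lambda m\sqrt K))$ for every $\epsilon>0$, which is tight up to the factor $m^\epsilon$ for $K\le m$. The upper bounds do not depend on the dimension. The lower bounds hold for large $m$ and $K$, on explicit training sets with $\lambda=1/(4m)$.

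**Keywords** SVM · Stochastic gradient descent · Sampling without replacement · Lower bounds

## 1 Introduction

Given a training set $S=\{(x_i,y_i)\}_{i=1}^m$ with $\|x_i\|\le1$ and $y_i\in\{+1,-1\}$, a Support Vector Machine (SVM) is trained by finding the minimizer $w^\star$ of

$$f(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{i=1}^m\max\{0,1-y_i\langle w,x_i\rangle\}.$$

The Pegasos algorithm of Shalev-Shwartz, Singer, Srebro and Cotter [14] takes sub-gradient steps of size $1/(\lambda t)$ on single examples. If the examples are drawn independently, the average $\bar w$ of the second half of $T$ iterates has expected error $O(1/(\lambda T))$ [12].

Section 7.5 of [14] reports an experiment that this analysis does not cover. The data are permuted once and then traversed repeatedly, and the result is better than with independent sampling. The procedure is attractive because it needs only sequential access. So does the variant that traverses the permutation back and forth.

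We determine how good a guarantee these procedures admit. Let $T=mK$, where $K$ is the number of passes, or epochs. The table gives the worst case of $\lambda T\,\mathbb E[f(\bar w)-f(w^\star)]$ over training sets and $\lambda\le1$, for large $m$ and $K$.

| Order of the examples | Upper bound | Lower bound |
|---|---|---|
| Worst coupling of uniform orders | $\tilde O(\min\{K^{2/3},m\})$ | $\Omega(\min\{K^{2/3},m\})$ |
| One permutation, back and forth | $\tilde O(\min\{K^{2/3},m\})$ | $\Omega(\min\{K^{2/3},m\})$ |
| One permutation, always forward | $O_\epsilon(m^\epsilon\sqrt K)$ | $\Omega(\sqrt{\min\{K,m\}})$ |

The upper bounds are Theorems 1 and 2, and the lower bounds are Theorem 3. For $K\le m$, the worst-case error therefore decays like $K^{-1/2}$ without reversal and like $K^{-1/3}$ with it, up to factors $m^{o(1)}$. After $m^{3/2}$ epochs, the guarantee for the back-and-forth order is no better than that for an adversarial order.

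Earlier work falls into three groups.

**General non-smooth losses** Incremental sub-gradient methods converge for any order of the examples [10], at the rate $\tilde O(1/(\lambda K))$ in the strongly convex case [8]. Koren et al. [5] showed that random permutations improve on arbitrary orders, but remain worse than independent sampling for general Lipschitz losses. The best bound that we know of for a single permutation and a strongly convex objective is due to Liu and Zhou [9]. For the last iterate of a proximal variant, its leading terms are $\tilde O(1/(\lambda\sqrt{mK})+1/(\lambda m))$. For SVM, the bound of Theorem 2 is smaller by a factor of nearly $\sqrt m$.

**Linear predictors** Shamir [15] used Rademacher complexity to analyze one pass without replacement for Lipschitz losses of linear predictors. We also rely on uniform convergence. We apply it to whole trajectories, because after the first epoch every iterate may depend on the entire permutation.

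**Reversal** Shuffled gradient descent is much better understood on quadratics (see for example [13]). Rajput, Lee and Papailiopoulos [11] proposed reversing the order in every other epoch, under the name FlipFlop. They proved that this improves the rate of a single permutation on strongly convex quadratics after sufficiently many epochs. De Sa et al. [1] found the opposite ranking for the Kaczmarz method on isotropic Gaussian data. Our results show that for the hinge loss reversal makes the worst-case exponent worse.

## 2 Pegasos with permutations

Throughout, $m\ge3$, $0<\lambda\le1$, $K$ is a multiple of $4$, $T=mK$, and $z_i=y_ix_i$. The letters $c,C$ denote positive absolute constants.

### 2.1 The algorithm

Figure 1 gives Pegasos without the optional projection. Steps are numbered from zero.

> INPUT: $S$, $\lambda$, $K$
>
> INITIALIZE: $w_0=0$
>
> FOR each epoch $k=0,\dots,K-1$, take an ordering $i_{km},\dots,i_{km+m-1}$ of the examples, and for $t=km,\dots,km+m-1$ set
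> $$a_t=\mathbb 1[\langle w_t,z_{i_t}\rangle<1],\qquad w_{t+1}=\frac t{t+1}w_t+\frac{a_t}{\lambda(t+1)}z_{i_t}$$
> OUTPUT: $\bar w=\frac2T\sum_{T/2\le t<T}w_t$

**Fig. 1** Pegasos with permutations

A rule for choosing the orderings is *uniform* if each ordering is uniformly distributed. The dependence between epochs may be arbitrary. The *fixed* rule uses one uniformly random ordering in all epochs. The *alternating* rule uses it in even epochs and uses its reverse in odd epochs.

Our upper bounds concern

$$\mathrm{Err}=\frac2T\sum_{T/2\le t<T}\big(f(w_t)-f(w^\star)\big)\ \ge\ f(\bar w)-f(w^\star),$$

so they also cover stopping at a random time in the second half of the run.

### 2.2 Centered iterates

Put $\gamma_i=\lambda(\langle w^\star,z_i\rangle-1)$. By optimality of $w^\star$, there is $\alpha\in[0,1]^m$ such that

$$\lambda m\,w^\star=\sum_i\alpha_iz_i,\qquad (b-\alpha_i)\gamma_i\ge0\quad\text{for all }b\in[0,1].\tag{1}$$

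The vectors $\xi_i=\alpha_iz_i-\lambda w^\star$ sum to zero, and $\|\xi_i\|,|\gamma_i|\le2$. Define

$$\rho_i(x)=\max_{b\in[0,1]}(\alpha_i-b)x,\qquad \ell_i(v,s)=\rho_i(\langle v,z_i\rangle+s\gamma_i).$$

The function $\rho_i$ is non-negative and 1-Lipschitz. By Eq. 1, $\ell_i(v,s)$ is non-increasing in $s$, and $\ell_i(0,s)=0$ for $s\ge0$. Since $\rho_i(x)=\alpha_ix+\max\{0,-x\}$,

$$f(w)-f(w^\star)=\frac\lambda2\|w-w^\star\|^2+\frac1m\sum_i\rho_i(\langle w,z_i\rangle-1).\tag{2}$$

We work with $u_t=\lambda t(w_t-w^\star)$, which satisfies

$$u_{t+1}=u_t+(a_t-\alpha_{i_t})z_{i_t}+\xi_{i_t},\qquad\|u_{t+1}-u_t\|\le2.$$

The value $a_t$ minimizes $b\mu_t$ over $b\in[0,1]$, where $\mu_t=\langle u_t,z_{i_t}\rangle+t\gamma_{i_t}$. Set

$$G_t=\sum_i\ell_i(u_t,t),\qquad D_k=\sum_{t\text{ in epoch }k}\ell_{i_t}(u_t,t),\qquad r_k=\|u_{km}\|.$$

Equation 2 gives

$$\lambda T\cdot\mathrm{Err}\le\frac CT\Big(\max_t\|u_t\|^2+\frac1m\sum_{t<T}G_t\Big).\tag{3}$$

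By Eq. 1, $(a_t-\alpha_{i_t})\langle u_t,z_{i_t}\rangle\le(a_t-\alpha_{i_t})\mu_t=-\ell_{i_t}(u_t,t)$. Expanding $\|u_{t+1}\|^2$ and summing, we get

$$\frac12r_k^2+\sum_{k'<k}D_{k'}\le2km+\sum_{t<km}\langle u_t,\xi_{i_t}\rangle.\tag{4}$$

Since $\sum_i\xi_i=0$, each epoch contributes at most $4m^2$ to the last sum. Also, $\ell_i(u_t,t)$ changes by at most $4$ per step, so $G_t\le D_k+4m^2$ in epoch $k$. Equations 3 and 4 now give the familiar bound for arbitrary orderings,

$$\lambda T\cdot\mathrm{Err}\le Cm.\tag{5}$$

## 3 Analysis of uniform rules

We write $X\lesssim Y$ if for every $A>0$ there is $C_A$ such that $X\le C_A(\ln T)^{C_A}Y$ with probability at least $1-T^{-A}$. Polynomially many such bounds hold simultaneously.

We use two standard facts. The first is the matrix Bernstein inequality [16]. Let $X_i$ be independent centered matrices or vectors of dimension $T^{O(1)}$, with $\|X_i\|\le b$. If the variances $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $\sigma^2$, then $\|\sum X_i\|\lesssim\sigma+b$. The dimension condition is harmless, since we may work in the span of the $z_i$.

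For the second, let $\omega_1,\dots,\omega_m$ be independent, let $\|\varphi_i(\omega)\|\le b$, and let each $\chi_i(\cdot,\omega)$ be 1-Lipschitz and vanish at zero. Symmetrization, contraction [6] and the bounded differences inequality give

$$\sup_{\|\Theta\|\le B}\Big|\sum_i(1-\mathbb E)\,\chi_i\big(\langle\Theta,\varphi_i(\omega_i)\rangle,\omega_i\big)\Big|\lesssim bB\sqrt m.\tag{6}$$

Let $Q=2^L\in[m,2m)$ and $\Omega=\{0,\dots,Q-1\}$. We realize a uniform ordering by giving the examples independent uniform *slots* $\omega_i\in\Omega$, sorting by slot, and breaking ties at random. Arguments of functions on $\Omega$ are taken modulo $Q$. A *path* is a vector-valued function $q$ on $\Omega$. We denote its mean by $\bar q$ and put

$$V(q)^2=\sum_{l=0}^{L-1}2^{-l}\sum_{\omega=0}^{Q-1-2^l}\|q(\omega+2^l)-q(\omega)\|^2.$$

Consider the Haar expansion $q(\omega)=\bar q+\sum_Ih_I(\omega)q_I$. Here $h_I=\pm1$ on the two halves of the dyadic interval $I$, and $q_I$ is half the difference between the means of $q$ on these halves. Jensen's inequality gives $\sum_I\|q_I\|^2\le V(q)^2$. The vector $h(\omega)=(h_I(\omega))_I$ has norm $\sqrt L$, so $\|q(\omega)-\bar q\|\le\sqrt L\,V(q)$. In this way a whole path becomes a single linear predictor, and we obtain the following lemma.

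**Lemma 1** *Fix $\tau\ge0$ and let $t(\omega)=\tau+|\{i:\omega_i<\omega\}|$. Every slot holds $\lesssim1$ examples. Moreover, simultaneously for all paths $q$ with values of norm at most $2T$, all $j\in\Omega$ and all intervals $I\subseteq\Omega$,*

$$\Big|\sum_{i:\,\omega_i\in I}\langle\xi_i,q(\omega_i-j)-\bar q\rangle\Big|\lesssim\sqrt m\,V(q),\tag{7}$$

$$\Big|\sum_i\ell_i\big(q(\omega_i-j),t(\omega_i-j)\big)-\frac1Q\sum_{\omega,i}\ell_i\big(q(\omega),t(\omega)\big)\Big|\lesssim m+\sqrt m\,\big(\|q(0)\|+V(q)\big).\tag{8}$$

*Proof* By Bernstein's inequality, the number of examples with slots in $I$ is within $\lesssim\sqrt{|I|}$ of $m|I|/Q$. This proves the first claim. It also shows that $e(\omega)=t(\omega)-\tau-m\omega/Q$ satisfies $V(e)\lesssim\sqrt m$.

The sum in Eq. 7 is the inner product of the Haar coefficients of $q$ with $\sum_i\mathbb 1[\omega_i\in I]\,h(\omega_i-j)\otimes\xi_i$. This vector has mean zero because $\sum_i\xi_i=0$, so its norm is $\lesssim\sqrt m$.

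For Eq. 8, let $\Theta$ consist of the mean and the Haar coefficients of the path $(q,e)$. Then $\|\Theta\|\lesssim\|q(0)\|+V(q)+\sqrt m$, and

$$\ell_i(q(\omega),t(\omega))=\rho_i\Big(\big\langle\Theta,(1,h(\omega))\otimes(z_i,\gamma_i)\big\rangle+(\tau+m\omega/Q)\gamma_i\Big).$$

The right-hand side vanishes at $\Theta=0$. Apply Eq. 6 for each $j$ and each power of two $B$ between $1$ and $T^{O(1)}$. □

The lemma holds for all paths at once. It therefore applies to the path $q_k(\omega)=u_{t(\omega)}$ of epoch $k$, with $\tau=km$, whatever the dependence between epochs. Write $V_k=V(q_k)$.

**Lemma 2** *Under a uniform rule, with $t$ ranging over epoch $k$,*

$$V_k^2+\frac1m\sum_tG_t\lesssim m+D_k+\sqrt m\,r_k,\qquad \sum_t\langle u_t,\xi_{i_t}\rangle\lesssim m+\sqrt m\,V_k,\qquad\max_t\|u_t\|\lesssim1+r_k+V_k.$$

*Proof* Write $q=q_k$. Example $i$ is visited within $\lesssim1$ steps of $t(\omega_i)$. The third bound follows. So does the second, by Eq. 7 and $\sum_i\xi_i=0$. We also get $\sum_i\ell_i(q(\omega_i),t(\omega_i))\lesssim m+D_k$.

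Let $\Psi=m+D_k+\sqrt m(r_k+V_k)$. We apply Eq. 8 first with $j=0$ and then with general $j$, and obtain

$$\frac1Q\sum_\omega G_{t(\omega)}\lesssim\Psi,\qquad\sum_i\ell_i\big(q(\omega_i-j),t(\omega_i-j)\big)\lesssim\Psi.\tag{9}$$

Each slot holds $\lesssim1$ examples, so the first of these implies $\frac1m\sum_tG_t\lesssim\Psi$.

To bound $V_k$, let $\delta(\omega)=q(\omega+1)-q(\omega)$. Then

$$\|q(s+2^l)-q(s)\|^2=\sum_{0\le j<2^l}\Big(2\langle\delta(s+j),q(s+j)-q(s)\rangle+\|\delta(s+j)\|^2\Big).$$

Summing over $s$ and $l$ gives

$$V_k^2\lesssim m+\max_{j,I}\sum_{\omega\in I}\langle\delta(\omega),q(\omega)-q(\omega-j)\rangle,$$

where $I$ ranges over the intervals in $[j,Q-2]$.

An example $i$ in slot $\omega$, visited at time $t$, contributes $(a_t-\alpha_i)z_i+\xi_i$ to $\delta(\omega)$. The terms with $\xi_i$ total $\lesssim\sqrt mV_k$ by Eq. 7. In each remaining term we replace $q(\omega)$ by $u_t$, at a cost $\lesssim1$, and use

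$$(a_t-\alpha_i)\langle z_i,u_t-q(\omega-j)\rangle\le(a_t-\alpha_i)\mu_t+\ell_i(q(\omega-j),t)\le\ell_i\big(q(\omega-j),t(\omega-j)\big).$$

By Eq. 9, $V_k^2\lesssim\Psi$. Solving this quadratic inequality for $V_k$ completes the proof. □

**Theorem 1** *For every uniform rule, every training set in the unit ball and every $\lambda\le1$,*

$$\mathbb E[\mathrm{Err}]\le C(\ln T)^C\,\frac{\min\{K^{2/3},m\}}{\lambda T}.$$

*Proof* Let $x=\max_{k\le K}r_k/\sqrt m$ and $E=mx^2+\sum_kD_k$. Lemma 2 gives $\sum_kV_k^2\lesssim T+E+Tx$. By Eq. 4 and the Cauchy–Schwarz inequality,

$$E\lesssim T+\sqrt m\sum_kV_k\lesssim T+\sqrt{T(T+E+Tx)}.$$

Hence $E\lesssim T(1+\sqrt x)$. Equation 3 and Lemma 2 now yield

$$\lambda T\cdot\mathrm{Err}\lesssim1+x.\tag{10}$$

Finally, $x^2\le E/m\lesssim K(1+\sqrt x)$, so $x\lesssim K^{2/3}$. Equation 5 covers the exceptional event and supplies the other term of the minimum. □

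Since $r_0=0$, the same argument applied to the first epoch alone gives $r_1^2+D_0\lesssim m+\sqrt{m(m+D_0)}$. Therefore

$$r_1\lesssim\sqrt m.\tag{11}$$

## 4 Using a fixed permutation

By Eq. 10, a better rate for the fixed rule follows if $r_k$ is not much larger than $\sqrt{km}$. We show this by constructing a periodic trajectory that nearly obeys the update rule, and proving that Pegasos stays close to it.

Fix $\epsilon\in(0,1)$ and let $\theta=m^\epsilon$. In view of Eq. 5, we may assume that $K\le m^2$ and that $m$ is large in terms of $\epsilon$.

Following [2], we write $X\prec Y$ if for all $\eta,A>0$ we have $|X|\le C'm^\eta Y$ with probability at least $1-C'm^{-A}$. Here $C'$ depends only on $\epsilon,\eta,A$. We also write this as $X=O_\prec(Y)$. Such a bound survives conditioning on a bounded number of slots. If $Y$ is deterministic and $|X|/Y$ is always bounded by a power of $m$, then $X\prec Y$ is equivalent to $\|X\|_{L^p}\prec Y$ for every fixed $p$. This proviso holds whenever we pass to moments below.

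### 4.1 A periodic reference trajectory

Define the sawtooth function on $\Omega$ by $\kappa(0)=0$ and $\kappa(\omega)=\frac12-\frac\omega Q$ for $\omega\ne0$.

**Lemma 3** *For each $1\le k\le K$ there is $\tilde a\in[0,1]^m$, depending on the slots, such that the quantities*

$$g_i=\tilde a_iz_i-\lambda w^\star,\qquad v=k\sum_ig_i,\qquad d_i=\sum_j\kappa(\omega_i-\omega_j)g_j,\qquad\tilde\mu_i=\langle v+d_i,z_i\rangle+km\gamma_i$$

*satisfy*

$$\frac{\|v\|^2}k+\max_i\|d_i\|^2+km\sum_i(\tilde a_i-\alpha_i)\gamma_i+\sum_i\max_{b\in[0,1]}(\tilde a_i-b)\tilde\mu_i\ \prec\ \theta^2m.$$

All four terms are non-negative. The last measures how far the fractional updates $\tilde a_i$ are from those that Pegasos would make at the margins $\tilde\mu_i$. We first derive the rate from the lemma, and then prove the lemma in Sects. 4.2–4.4.

**Theorem 2** *For every $\epsilon>0$ there is $C_\epsilon$ such that, under the fixed rule, for every training set in the unit ball and every $\lambda\le1$,*

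$$\mathbb E[\mathrm{Err}]\le C_\epsilon\,m^\epsilon\,\frac{\sqrt K}{\lambda T}.$$

*Proof* Fix $k$ and apply Lemma 3. Extend the sequence $i_t$ periodically. For $i=i_t$ define

$$\tilde u_t=v+\sum_{j\text{ before }i}g_j-\sum_j\Big(\frac12+\frac{\omega_i-\omega_j}Q\Big)g_j,$$

where "before" refers to the fixed ordering. Apart from the term $v$, the coefficient of $g_j$ is $\kappa(\omega_i-\omega_j)$ unless $\omega_j=\omega_i$. Hence $\|\tilde u_t-v-d_i\|\prec1$. Moreover,

$$\tilde u_{t+1}=\tilde u_t+g_i-c_tv/k.$$

Here $c_t=(\omega_{i_{t+1}}-\omega_{i_t})/Q$, with $1$ added at the last step of an epoch. The $c_t$ are non-negative and sum to one over each epoch.

The difference $\Delta_t=u_t-\tilde u_t$ thus satisfies $\Delta_{t+1}=\Delta_t+(a_t-\tilde a_i)z_i+c_tv/k$. Let $km\le t<\min\{2k,K\}m$. Since $(a_t-\tilde a_i)\mu_t\le0$, Eq. 1 gives

$$(a_t-\tilde a_i)\langle\Delta_t,z_i\rangle\le(\tilde a_i-a_t)\big(\langle\tilde u_t,z_i\rangle+t\gamma_i\big)\le\max_{b\in[0,1]}(\tilde a_i-b)\tilde\mu_i+km(\tilde a_i-\alpha_i)\gamma_i+O_\prec(1).$$

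Therefore $\|\Delta_{t+1}\|\le(\|\Delta_t\|^2+e_t)^{1/2}+c_t\|v\|/k$, where $e_t\ge0$ and $\sum_te_t\prec\theta^2km$. By induction, throughout this range,

$$\|\Delta_{t+1}\|\le\|\Delta_{km}\|+\Big(\sum_te_t\Big)^{1/2}+\|v\|.$$

Since $\|\tilde u_t\|\prec\theta\sqrt{km}$, it follows that $r_{k'}\le r_k+O_\prec(\theta\sqrt{km})$ for $k\le k'\le\min\{2k,K\}$. Starting from Eq. 11 and summing over $k=1,2,4,\dots$, we obtain $\max_kr_k\prec\theta\sqrt T$. Equations 10 and 5 give the theorem with $2\epsilon$ in place of $\epsilon$. □

### 4.2 A linear system

We construct $\tilde a$ by perturbing a deterministic interior point of the cube. For weights $\nu_i\ge\theta$, let $a\in(0,1)^m$ minimize $H(a)-\sum_i\nu_i\ln(a_i(1-a_i))$, where

$$H(a)=\frac k2\Big\|\sum_i(a_i-\alpha_i)z_i\Big\|^2+km\sum_i(a_i-\alpha_i)\gamma_i.$$

For the rest of this section, $a_i$ denotes a coordinate of this point. Stationarity, convexity and $H(\alpha)=0$ give

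$$\partial_iH(a)=\frac{\nu_i}{a_i}-\frac{\nu_i}{1-a_i},\qquad H(a)\le\langle\nabla H(a),a-\alpha\rangle\le\sum_i\nu_i.\tag{12}$$

Let $b_i=\min\{a_i,1-a_i\}$, let $\Lambda$ be diagonal with entries $\Lambda_i=\nu_i/b_i^2$, and let $M$ be the Gram matrix of the $z_i$. Put $P=(\Lambda+kM)^{-1}$. Then $\|P\|\le1/\theta$ and $P\Lambda P\preceq P$.

The sawtooth has the Fourier expansion $\kappa(\omega)=\frac1Q\sum_{0<n<Q/2}\cot\frac{\pi n}Q\sin\frac{2\pi n\omega}Q$. Define

$$\phi(\omega)=\Big(\sqrt{\tfrac1Q\cot\tfrac{\pi n}Q}\,\big(\cos\tfrac{2\pi n\omega}Q,\ \sin\tfrac{2\pi n\omega}Q\big)\Big)_{0<n<Q/2},$$

and let $J$ rotate each of these coordinate planes by $\pi/2$. Then $\phi$ has mean zero, $\|\phi(\omega)\|^2\le\ln Q$, and

$$\langle\phi(\omega),J\phi(\omega')\rangle=\kappa(\omega-\omega').\tag{13}$$

Let $\varphi_i(\omega)=z_i\otimes\phi(\omega)$, with $J$ acting on the second factor. Let $\Phi$ be the random matrix with rows $\varphi_i(\omega_i)$. Set

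$$\zeta=\sum_i(a_iz_i-\lambda w^\star)\otimes\phi(\omega_i),\qquad W=\mathbb E\,\Phi^\top P\Phi=\sum_iP_{ii}\,\mathbb E\,\varphi_i\varphi_i^\top,\qquad F=W-\Phi^\top P\Phi.$$

We will take $\tilde a=a-P\Phi\Theta$, where $\Theta$ nearly solves $(\Phi^\top P\Phi-J)\Theta=\zeta$.

The matrix $\mathbb E\phi\phi^\top$ is scalar on each coordinate plane, so $W$ commutes with $J$. Hence $R=(W-J)^{-1}$ exists, and $B=(I+W)^{1/2}$ satisfies $\|BRB\|\le\sqrt2$. The next lemma lets us expand around $R$.

**Lemma 4** *Let $Y=P^{1/2}\Phi B^{-1}$. Uniformly in the weights, $\|Y\|\prec1$ and $\|B^{-1}FB^{-1}\|\prec\theta^{-1/2}$.*

*Proof* The vectors $\psi_j=B^{-1}\varphi_j(\omega_j)$ are independent and centered. They satisfy $\|\psi_j\|^2\le\ln Q$ and $\sum_jP_{jj}\mathbb E\psi_j\psi_j^\top\preceq I$. Let $p_j$ be the $j$th column of $P^{1/2}$. For a fixed set $A$ of indices, Bernstein's inequality shows that $Y_A=\sum_{j\in A}p_j\psi_j^\top$ has norm $\prec1$. This includes the first claim. Next,

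$$-B^{-1}FB^{-1}=\sum_jP_{jj}(\psi_j\psi_j^\top-\mathbb E\psi_j\psi_j^\top)+\sum_{i\ne j}P_{ij}\psi_i\psi_j^\top.$$

In the first sum, the terms and the variances are $\prec1/\theta$, so its norm is $\prec\theta^{-1/2}$.

The second sum is four times the average over all sets $A$ of $\sum_{i\notin A}\psi_ic_i^\top$, where $c_i=\sum_{j\in A}P_{ij}\psi_j=Y_A^\top p_i$. We have

$$\|c_i\|^2\prec\sum_jP_{ij}^2\le P_{ii}/\theta,\qquad\Big\|\sum_ic_ic_i^\top\Big\|\le\|P\|\,\|Y_A\|^2\prec1/\theta.$$

Conditionally on the slots in $A$, the terms and the variances are therefore again $\prec1/\theta$. This gives the bound $\theta^{-1/2}$ for each $A$. It passes to the average by Minkowski's inequality. □

Let $N=\lceil2/\epsilon\rceil$. For $0\le s\le N$ define

$$\Gamma_s=(RF)^sR,\qquad\Theta_s=\Gamma_s\zeta,\qquad\Xi_{s,l}=\Gamma_s\Phi^\top Pe_l,$$

where $e_l$ is the $l$th basis vector. Since $\|\zeta\|\prec\sqrt m$, Lemma 4 gives

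$$\|B\Gamma_sB\|\prec\theta^{-s/2},\qquad\|B\Theta_s\|\prec\theta^{-s/2}\sqrt m,\qquad\|B\Xi_{s,l}\|\prec\sqrt{P_{ll}}.\tag{14}$$

### 4.3 Choosing the weights

Norm bounds do not keep $\tilde a$ inside the cube. For that we need to control every coordinate, and we give larger weights to coordinates that fluctuate more. Choosing barrier weights self-consistently is in the spirit of Lee and Sidford [7].

For $X=\Theta_s$ or $X=\Xi_{s,l}$, and a fixed $\omega\in\Omega$, define

$$|X|_j^2=\mathbb E\langle\varphi_j(\omega),X\rangle^2,\qquad[X]_i^2=\Lambda_i\,\mathbb E(P\Phi X)_i^2.$$

Adding a constant to all slots preserves their distribution. It acts on $\phi$ by rotations of the coordinate planes, which commute with $J$ and $W$, and so it acts on $X$ by the same rotations. Thus $|X|_j$ does not depend on $\omega$. Consequently,

$$\sum_jP_{jj}|X|_j^2=\mathbb E\langle X,WX\rangle\le\mathbb E\|BX\|^2,\qquad\sum_i[X]_i^2\le\mathbb E\|YBX\|^2.\tag{15}$$

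Define positive deterministic numbers recursively by

$$\eta_{s,j}^2=1+|\Theta_s|_j^2+\sum_{s'<s}\sum_l|\Xi_{s-1-s',l}|_j^2\,\eta_{s',l}^2,$$

$$\sigma_{s,i}^2=1+[\Theta_s]_i^2+\sum_{s'<s}\sum_l[\Xi_{s-1-s',l}]_i^2\,\eta_{s',l}^2+\Lambda_i\sum_lP_{il}^2\,\eta_{s,l}^2.$$

Equations 14 and 15 and induction on $s$ give $\sum_jP_{jj}\eta_{s,j}^2\prec m$. Since $\sum_i\Lambda_iP_{il}^2\le P_{ll}$, they also give $\sum_i\sigma_{s,i}^2\prec m$. Both bounds are uniform in $\nu$.

For large $m$, the continuous map $\nu\mapsto(\theta\sum_{s\le N}\sigma_{s,i}^2)_i$ therefore sends the compact convex set $\{\nu:\nu_i\ge\theta,\ \sum_i\nu_i\le\theta^2m\}$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on. These weights do not depend on the slots, and they satisfy

$$\sum_i\nu_i\le\theta^2m,\qquad\sigma_{s,i}/\sqrt{\Lambda_i}\le b_i/\sqrt\theta.\tag{16}$$

To pass from second moments to tails we use global hypercontractivity, introduced by Keevash et al. [3]. Let $\chi$ be a function on a finite product probability space, and let $\chi_{A\to x}$ be its restriction when the coordinates in $A$ are fixed to $x$. Let $T_\varrho$ be the noise operator, which resamples each coordinate with probability $1-\varrho$ and takes the expectation. Keller, Lifshitz and Marcus [4, Theorem 1.4] prove the following. If $p\ge2$, $r\ge1$, and $\|\chi_{A\to x}\|_2\le r^{|A|}\|\chi\|_2$ for all $A$ and $x$, then $\|T_\varrho\chi\|_p\le\|\chi\|_2$ for $0\le\varrho\le\log p/(32rp)$.

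**Lemma 5** *Let $\chi$ be a sum of functions that each depend on at most $d$ slots. If $\|\chi_{A\to x}\|_2\le\sigma$ for all $x$ and all $|A|\le d$, then $\|\chi\|_p\le C_{d,p}\,\sigma$ for all $p\ge2$.*

*Proof* Let $E_i$ average over $\omega_i$. For any $A$,

$$\chi=\sum_{A'\subseteq A}\ \prod_{i\in A'}(1-E_i)\prod_{i\in A\setminus A'}E_i\,\chi,$$

and the terms with $|A'|>d$ vanish. Expanding the other terms and using Jensen's inequality gives $\|\chi_{A\to x}\|_2\le3^{|A|}\sigma$.

Choose the sign in $\tilde\chi=\chi\pm\sigma$ so that $\sigma\le\|\tilde\chi\|_2\le2\sigma$. The quoted theorem applies to $\tilde\chi$ with $r=4$. Since $T_\varrho\tilde\chi$ is a polynomial of degree at most $d$ in $\varrho$, Lagrange interpolation bounds its $L^p$ norm at $\varrho=1$. □

**Lemma 6** *For all $s\le N$ and all $i,j,\omega$,*

$$\langle\varphi_j(\omega),\Theta_s\rangle\prec\eta_{s,j},\qquad\sqrt{\Lambda_i}\,(P\Phi\Theta_s)_i\prec\sigma_{s,i}.$$

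*Proof* We use induction on $s$. Both quantities are sums of functions of at most $2N+2$ slots. By Lemma 5, it suffices to bound their $L^2$ norms after fixing the slots in a set $A$ with $|A|\le2N+2$.

Let primes denote the objects obtained by redrawing the slots in $A$ at random. The primed objects have the unconditional distribution. Telescoping gives

$$\Theta_s-\Theta_s'=\Gamma_s'(\zeta-\zeta')-\sum_{s'<s}\Gamma'_{s-1-s'}\Big((\Phi-\Phi')^\top P\Phi\Theta_{s'}+\Phi'^\top P(\Phi-\Phi')\Theta_{s'}\Big).$$

Only the rows of $\Phi-\Phi'$ indexed by $A$ are non-zero, and $\|\zeta-\zeta'\|\prec1$. By the induction hypothesis and Eq. 16, $(P\Phi\Theta_{s'})_l\prec1$ and $((\Phi-\Phi')\Theta_{s'})_l\prec\eta_{s',l}$. Using Eq. 14, we get

$$\Theta_s=\Theta_s'+\sum_{s'<s}\sum_{l\in A}O_\prec(\eta_{s',l})\,\Xi'_{s-1-s',l}+X,\qquad\|BX\|\prec1.\tag{17}$$

Taking the inner product with $\varphi_j(\omega)$ shows that the first conditional $L^2$ norm is $\prec\eta_{s,j}$. This proves the first claim for $s$.

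That claim in turn gives

$$(P\Phi\Theta_s)_i=(P\Phi'\Theta_s)_i+\sum_{l\in A}P_{il}\,O_\prec(\eta_{s,l}).$$

Substitute Eq. 17 in the first term, and note that $\sqrt{\Lambda_i}\,|(P\Phi'X)_i|\le\|Y'BX\|\prec1$. By the definition of $\sigma_{s,i}$, the second conditional $L^2$ norm is $\prec\sigma_{s,i}$. □

### 4.4 Proof of Lemma 3

Let $\Theta=\sum_{s\le N}\Theta_s$ and $\beta=-P\Phi\Theta$. By Lemma 6 and Eq. 16, $\beta_i\prec b_i/\sqrt\theta$. Thus $|\beta_i|\le b_i/2$ for all $i$, except on an event of probability smaller than every power of $1/m$. On that event set $\tilde a=a$. Otherwise set $\tilde a=a+\beta\in[0,1]^m$.

We have $k\|\sum_i\beta_iz_i\|^2\le\beta^\top P^{-1}\beta=\|YB\Theta\|^2\prec m$. If $\gamma_i\ne0$, then $\alpha_i\in\{0,1\}$, so $|\beta_i|\le|a_i-\alpha_i|/2$. By Eqs. 12 and 16, $H(\tilde a)\prec\theta^2m$. This bounds the first and third terms in the lemma.

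Next, $(W-J)\Theta=\zeta+F(\Theta-\Theta_N)$. Since $J^2=-I$, this rearranges to

$$\sum_jg_j\otimes J\phi(\omega_j)=J(\zeta+\Phi^\top\beta)=\Theta+JF\Theta_N.$$

As $\|B\|\prec\sqrt m$, Lemma 4 and Eq. 14 give $\|F\Theta_N\|\prec m\theta^{-N/2}\le1$. By Eq. 13, $\|d_i\|\prec\sqrt m$, which bounds the second term. Equation 13 also gives $\langle z_i,d_i\rangle=(\Phi\Theta)_i+O_\prec(1)$. Using $\Phi\Theta=-(\Lambda+kM)\beta$, we obtain

$$\tilde\mu_i=\partial_iH(a)+k(M\beta)_i+\langle z_i,d_i\rangle=\partial_iH(a)-\Lambda_i\beta_i+O_\prec(1).$$

Suppose that $a_i\le1/2$; the other case is symmetric. Then $|\Lambda_i\beta_i|\le\nu_i/(2a_i)$, so Eq. 12 places $\partial_iH(a)-\Lambda_i\beta_i$ in $[-\nu_i,\,3\nu_i/(2a_i)]$. Since $\tilde a_i\le3a_i/2$,

$$\max_{b\in[0,1]}(\tilde a_i-b)\tilde\mu_i\le3\nu_i+O_\prec(1).$$

Summing over $i$ bounds the fourth term. □

## 5 Lower bounds

### 5.1 The training set

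Let $\lambda=1/(4m)$. This is the usual scale: in six of the seven benchmark problems of [14], $\lambda m$ lies between $0.5$ and $1.5$.

Let $p\le m$ be a multiple of $4$. Form $\lfloor m/p\rfloor$ groups of $p$ examples, each with equally many positive and negative labels. The remaining examples, at most half of the total, are zero vectors. Different groups occupy orthogonal subspaces, and within a group

$$x_j=(e_0+e_j)/\sqrt2,\qquad j=1,\dots,p.$$

Thus every example has one shared feature and one private feature. Taking $\alpha_j=1/2$ in the groups and $\alpha_i=1$ for the zero vectors verifies Eq. 1, with $\langle w^\star,z_j\rangle=1$ in the groups. We will see that the private weights learn the ordering, and this causes the error.

Fix a group and number its members in the order of the first epoch. Let $Y_j=y_1+\dots+y_j$, with indices modulo $p$. Then

$$\mathbb E(Y_{j+h}-Y_j)^2\le h,\qquad\mathbb E|Y_{j+p/2}-Y_j|\ge c\sqrt p.$$

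The second bound holds because every value has probability at most $\binom{p/2}{p/4}^2/\binom p{p/2}=O(p^{-1/2})$. Define the seminorm $\mathrm{sp}(X)=\min_b\sum_{j=1}^p|X_j-b|$. Pairing $j$ with $j+p/2$ gives

$$cp^{3/2}\le\mathbb E\,\mathrm{sp}(Y)\le\mathbb E\|Y\|_1\le p^{3/2}.\tag{18}$$

Let $n_j(t)$ count the updates on example $j$ before step $t$, and let $U=\sum_jy_jn_j$. Put $c_j(k)=y_j(n_j(km)-k/2)$, and let $U_j(k)$ be the value of $U$ just before $j$ is visited in epoch $k$. At the start of that epoch, $U=\sum_jc_j(k)$.

At a time $t>0$, example $j$ triggers an update if and only if $y_j(U_j(k)+c_j(k))<(t-km)/(2m)$. The left side is a multiple of $1/2$, and the right side lies in $[0,1/2)$. Hence $\varepsilon_j(k)=c_j(k+1)-c_j(k)\in\{\pm\frac12\}$ satisfies

$$2\varepsilon_j(k)\big(U_j(k)+c_j(k)\big)=-|U_j(k)+c_j(k)|.\tag{19}$$

This also holds at $t=0$. The visit changes $U$ by $y_j/2+\varepsilon_j(k)$.

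Let $\mathcal E(k)=(\sum_jc_j(k))^2+\|c(k)\|^2$ and $\mathcal D(k)=\sum_j|U_j(k)+c_j(k)|$. Expanding the squares and using Eq. 19 gives

$$\mathcal E(k+1)-\mathcal E(k)=\sum_jy_jU_j(k)-\mathcal D(k)+O(p).\tag{20}$$

Summation by parts, with $Y_p=0$, gives

$$\sum_jy_jU_j(k)=\begin{cases}-p/4-\sum_j\varepsilon_j(k)Y_j&\text{in a forward epoch,}\\[2pt]-p/4+\sum_j\varepsilon_j(k)Y_{j-1}&\text{in a reversed epoch.}\end{cases}\tag{21}$$

Let $\mathrm{av}$ denote the average over even $k\in[K/2,K)$, with weights proportional to $1/k$. These weights are monotone and $O(1/K)$. Thus, for any sequence $X(k)$ and any norm,

$$\big\|\mathrm{av}\big(X(k+2)-X(k)\big)\big\|\le\frac CK\max_{k\le K}\|X(k)\|.\tag{22}$$

Define

$$\bar c=\mathrm{av}\,c(k),\qquad\delta=\mathrm{av}\big(c(k+2)-c(k)\big),$$

$$Z_j=\mathrm{av}\big(U_j(k)+U_j(k+1)\big),\qquad\bar{\mathcal D}=\mathrm{av}\big(\mathcal D(k)+\mathcal D(k+1)\big).$$

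**Lemma 7** *Under both the fixed and the alternating rule,*

$$\lambda T\,\mathbb E[f(\bar w)-f(w^\star)]\ge\frac cp\,\mathbb E\,\mathrm{sp}(\bar c)-C,\qquad2\,\mathrm{sp}(\bar c)\ge\mathrm{sp}(Z)-\bar{\mathcal D}-p.$$

*Proof* For $t$ in epoch $k$ or $k+1$, with $k\ge K/2$,

$$2\lambda y_j(\langle w_t,z_j\rangle-1)=\frac Ut+y_j\Big(\frac{n_j(t)}t-\frac1{2m}\Big)=\frac Ut+\frac{c_j(k)}{km}+O(1/T).$$

The term $U/t$ does not depend on $j$. Averaging over $t$ gives

$$\sum_j|\langle\bar w,z_j\rangle-1|\ge\frac{\mathrm{sp}(\bar c)-Cp}{2\lambda T}.$$

Since $\rho_j(x)=|x|/2$, the first claim follows from Eq. 2 by summing over the groups. The second follows from $\|Z+2\bar c\|_1\le\bar{\mathcal D}+p$. □

### 5.2 The rates

**Theorem 3** *There are constants $c,K_0>0$ such that the following holds for $m,K\ge K_0$ and $\lambda=1/(4m)$.*

*(a) There is a training set in the unit ball on which the alternating rule satisfies*

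$$\mathbb E[f(\bar w)-f(w^\star)]\ge c\,\frac{\min\{K^{2/3},m\}}{\lambda T}.$$

*(b) There is a training set in the unit ball on which the fixed rule satisfies*

$$\mathbb E[f(\bar w)-f(w^\star)]\ge c\,\frac{\sqrt{\min\{K,m\}}}{\lambda T}.$$

*In each case the same bound holds for the iterate $w_{km}$, for some deterministic $k\in[K/2,K)$.*

*Proof* Let $c_0$ be a sufficiently small constant. We then choose $K_0$ so that $p$ below exceeds a sufficiently large constant.

(a) Let $p$ be the largest multiple of $4$ not exceeding $\min\{(c_0K)^{2/3},m\}$.

We first bound the state. Within an epoch, $|U_j-U_l|\le p$. If $c_j-c_l>p$, then Eq. 19 forces $\varepsilon_j\le\varepsilon_l$. Hence $|c_j-c_l|\le p+1$ at the start of every epoch. If $|\sum_jc_j|>2p+1$, then every $U_j+c_j$ has the sign of this sum, and the sum moves towards zero by $p/2$. It never moves by more than $p/2$ in an epoch. Hence $|\sum_jc_j|\le3p$ and $|c_j|\le2p$. It follows that $\mathcal E(k)\le Cp^3$ and, by Eq. 22, that $\|\delta\|_1\le Cp^2/K$.

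Let $k$ be even. Between the visits to $j$ in epochs $k$ and $k+1$, every $l>j$ is visited twice. Therefore

$$\mathrm{av}\big(U_j(k)-U_j(k+1)\big)=Y_j-\sum_{l>j}\delta_l+O(1).$$

The private weight $c_j$ changes by only $1/2$ between these visits, so it cannot cancel both values of $U$. The triangle inequality gives $\bar{\mathcal D}\ge\|Y\|_1-C(p+p^3/K)$.

On the other hand, Eqs. 20 and 22 give $\langle y,Z\rangle=\bar{\mathcal D}+O(p+p^3/K)$, and Eq. 21 gives $\langle y,Z\rangle\le\|Y\|_1$. Since $p^3/K\le c_0p^{3/2}$, Eq. 18 yields, for an absolute constant $c_*>0$,

$$\mathbb E\langle y,Z\rangle\ge c_*p^{3/2},\qquad\mathbb E\bar{\mathcal D}\le Cp^{3/2}.\tag{23}$$

We have $|Z_{j+1}-Z_j|\le2$ for $j<p$. We show that such a sequence can correlate this strongly with the labels only if it has large amplitude. Let $d=\lceil(c_*/16)^2p\rceil$, and put

$$\tilde Y_j=\frac1d\sum_{0\le h<d}Y_{j+h},\qquad\tilde y_j=\tilde Y_j-\tilde Y_{j-1}.$$

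Then $\mathbb E|Y_j-\tilde Y_j|\le\sqrt d$, $\mathbb E\tilde y_j^2\le1/d$, and $\sum_j\tilde y_j=0$. Cyclic summation by parts, with $|Z_p-Z_1|\le2p$, gives

$$\mathbb E\langle y-\tilde y,Z\rangle\le4p\sqrt d\le\tfrac12c_*p^{3/2}.$$

Every $Z_j$ is within $2p$ of a median of $Z$, so $\langle\tilde y,Z\rangle\le\|\tilde y\|\sqrt{2p\,\mathrm{sp}(Z)}$. By Eq. 23 and the Cauchy–Schwarz inequality,

$$\tfrac12c_*p^{3/2}\le\sqrt{p/d}\,\sqrt{2p\,\mathbb E\,\mathrm{sp}(Z)}.$$

Thus $\mathbb E\,\mathrm{sp}(Z)\ge cp^2$. Lemma 7 and Eq. 23 give $\mathbb E\,\mathrm{sp}(\bar c)\ge cp^2$, and (a) follows.

(b) Let $p$ be the largest multiple of $4$ not exceeding $\min\{c_0K,m\}$. Now every epoch is forward, and Eq. 21 telescopes. For $k\le K$,

$$\mathcal E(k)+\sum_{k'<k}\mathcal D(k')\le CpK-\langle c(k),Y\rangle\le CpK+\tfrac12\mathcal E(k)+\tfrac12\|Y\|^2.$$

Since $\mathbb E\|Y\|^2\le p^2\le pK$, we obtain $\mathbb E\bar{\mathcal D}\le Cp$ and $\mathbb E\max_k\|c(k)\|\le C\sqrt{pK}$. By Eq. 22, $\mathbb E\|\delta\|_1\le Cp/\sqrt K$. Moreover, $Z_j=Z_1+Y_{j-1}+\sum_{l<j}\delta_l$. Therefore

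$$\mathbb E\,\mathrm{sp}(Z)\ge\mathbb E\,\mathrm{sp}(Y)-Cp^2/\sqrt K\ge cp^{3/2},$$

and Lemma 7 gives (b).

Finally, by convexity, some even $k\in[K/2,K)$ satisfies $\mathbb E\,\mathrm{sp}(c(k))\ge\mathbb E\,\mathrm{sp}(\bar c)$. The computation in Lemma 7 at $t=km$ proves the last claim. □

Theorem 2 applies in particular to the training set of Theorem 3(a). The two rules are therefore separated on a single problem.

**Corollary 1** *Let $m\ge K_0$, $K_0\le K\le m^{3/2}$ and $\lambda=1/(4m)$. There is a training set on which, for every $\epsilon>0$, the expected error of $\bar w$ under the alternating rule is at least $c_\epsilon m^{-\epsilon}K^{1/6}$ times its expected error under the fixed rule.*

## 6 Conclusions

Dependence between uniformly ordered epochs costs Pegasos at most a factor of $\min\{K^{2/3},m\}$ over the rate $1/(\lambda T)$, up to logarithms. Reversing one permutation incurs this cost in full in the worst case. Repeating the permutation unchanged costs $\sqrt K$ for $K\le m$, up to a factor $m^{o(1)}$. These are worst-case statements, and they do not conflict with the good behavior observed in [14] on one text collection.

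Some questions remain open. For the fixed rule and $K>m$, our bounds leave the cost between $\sqrt m$ and roughly $\min\{\sqrt K,m\}$. Our lower bounds use $\lambda=1/(4m)$, and we have not proved them for much larger $\lambda$. Our upper bounds cover averaged and randomly stopped iterates, but not the last iterate at a prescribed time.
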